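# The Efficiency Limits of Harmonic Synthetic Control in Gaussian Random-Walk Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic synthetic control (HSC; Liu and Xu, 2026) uses one tuning parameter $\rho$ both to fit donor weights and to smooth the residual that it extrapolates. We determine how much mean squared error any other estimator can save. We study Gaussian panels built from arbitrary unit and time effects, random walks, and white noise, in which the sign constraint on the weights does not bind. The pre-treatment period grows while the tuning is held fixed. For the next period, first-order HSC with $\rho=2/3$, no ridge, and constant extrapolation is within a factor $4/3$ of the best predictor, and no tuning improves this worst-case constant. For the average effect over $H$ periods, the worst-case factor is $(1+o(1))H/\ln H$, even if an oracle chooses $\rho$, the ridge, the smoothness order, and a linear forecaster with a fixed number of lags. Separating the two roles of $\rho$ lowers this factor to at most $\pi^2/4$. For the whole counterfactual path, estimators that use a fixed number $k$ of weight vectors fitted before treatment lose a worst-case factor of order $H^{1/(2k)}$. A bounded factor requires, and is achieved with, order $\log H$ weight vectors.

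## 1. Introduction

A synthetic control predicts the untreated outcome of one unit by a weighted average of donors (Abadie, Diamond and Hainmueller, 2010). When units carry their own stochastic trends, the gap between the treated unit and its synthetic control wanders. The researcher must then make two decisions: which donors to use, and at what level to carry the gap forward. We call that level the *anchor*.

Liu and Xu (2026) make both decisions with a single parameter $\rho$. Their harmonic synthetic control (HSC) fits the weights under a metric that interpolates between matching differences and matching levels. It then extrapolates a smoothed residual, with the amount of smoothing set by the same $\rho$. They bound the weight-estimation error from above and show by simulation that HSC adapts to different trend structures. Their analysis leaves open how far well-tuned HSC is from the best possible estimator.

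This paper answers that question for Gaussian panels with random-walk trends, white noise, and arbitrary unit and time effects. We assume that the sign constraint on the weights does not bind. We let the pre-treatment period grow, holding fixed a tuning that may be chosen with knowledge of the true covariances. The benchmark is the best of all measurable estimators. The answer depends sharply on the target (Table 1).

**Table 1.** Worst-case ratio of mean squared error to the optimum, with $H$ post-treatment periods.

| Target | Best-tuned HSC | Modified estimator |
|---|---|---|
| Next period | exactly $4/3$ | |
| Average effect | $(1+o(1))H/\ln H$ | at most $\pi^2/4$, with a separate anchor |
| Whole path | order $\sqrt H$ | order $H^{1/(2k)}$, with $k$ weight vectors |

*Notes:* The forecaster in HSC is linear with a fixed number of lags, and $k$ is fixed.

The first row gives an optimality property of the harmonic construction. For one-step prediction, the single value $\rho=2/3$ is as good in the worst case as oracle tuning.

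The second row is our main result, and it arises from the shared parameter. Averaging over $H$ periods removes noise but not drift, so the right weights penalize drift about $H^2$ times as heavily as noise. HSC can produce those weights, but only with a smoother whose memory is of order $H^2$ periods. A good anchor needs a memory of order $H$. We construct a panel in which every value of $\rho$ gives either poor weights or a stale anchor, and we show that no panel is asymptotically worse. Keeping the HSC weights and anchoring on the last $H$ residuals removes all but a constant factor of the loss.

The third row concerns synthetic controls more broadly. The slow and fast movements of a path may be best matched by different donors, and no single weight vector serves both. We quantify the value of each additional vector. This lower bound holds at every sample size and for arbitrary ways of fitting the weights to pre-treatment data.

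Existing optimality results for synthetic control compare it with other weighted averages of donors (Zhang, Wang and Zhang, 2022; Chen, 2023). The work closest to ours shows that such averages can be improved. Gonçalves and Ng (2024) exploit predictable errors, under mixing conditions that exclude stochastic trends. Rho et al. (2026) impute the counterfactual by Kalman smoothing. Other proposals change the frequencies on which one weight vector is fitted (Sun, Ben-Michael and Feller, 2024; Shi, Xi and Xie, 2025). We know of no earlier result that gives the largest possible gain over HSC, or over estimators with $k$ weight vectors.

Several ingredients are classical. Muth (1960) connected exponential smoothing to the random walk observed with noise, and Harvey (1986) studied a multivariate case that reduces to univariate smoothing. Choosing unit weights and time weights separately is the idea behind synthetic difference-in-differences (Arkhangelsky et al., 2021); Spruk (2026) studies the choice of anchor for inference. Frequency-specific coefficients appear in band spectrum regression (Engle, 1974), and the conflict between short-run and long-run weights is familiar for ensembles of atomic clocks (Greenhall, 2001). Our contribution is the worst-case ratios and the panels that force them.

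Section 2 introduces the model and a lower bound for all estimators. Section 3 shows how $\rho$ links the weights to the anchor. Section 4 states the efficiency results, and Section 5 concludes. Proofs are in Appendix A.

## 2. A Tradeoff between Drift and Noise

### 2.1. Setup and notation

Unit $0$ is treated after period $T_0$, and units $1,\dots,N$ are donors. There are $H$ post-treatment periods. The vector of untreated outcomes is

$$
Y_t(0)=\alpha+\delta_t\mathbf 1+R_t+\varepsilon_t\in\mathbb R^{N+1},\qquad R_t=\eta_1+\dots+\eta_t. \tag{1}
$$

The vectors $\eta_t\sim\mathcal N(0,A)$ and $\varepsilon_t\sim\mathcal N(0,B)$ are all independent. The unit effects $\alpha$ and time effects $\delta_t$ are arbitrary unknown constants. Off-diagonal entries of $A$ and $B$ allow shared factors with unequal loadings. When these matrices are diagonal, we write $A_0,\dots,A_N$ and $B_0,\dots,B_N$ for their entries.

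The researcher observes all units up to $T_0$, and the $H\times N$ matrix $X_{\rm post}$ of later donor outcomes. For weights $\omega\in\mathbb R^N$, put $a(\omega)=(1,-\omega')'$. The residual is $r_t(\omega)=a(\omega)'Y_t(0)$. Its drift variance and noise variance are

$$
u(\omega)=a(\omega)'A\,a(\omega),\qquad v(\omega)=a(\omega)'B\,a(\omega).
$$

We write $\Delta$ for the simplex of nonnegative weights that sum to one.

### 2.2. The drift–noise frontier

For a relative price $y>0$ of drift, define

$$
\phi(y)=\min_{\mathbf 1'\omega=1}\{y\,u(\omega)+v(\omega)\}. \tag{2}
$$

**Definition 1 (Regular panel).** The panel $(N,A,B)$ is *regular* if $a'(A+B)a>0$ for every nonzero $a$ orthogonal to $\mathbf 1$, and the resulting unique minimizer $\omega_y$ of (2) lies in $\Delta$ for every $y>0$.

The second condition removes losses caused by the sign constraint alone. A diagonal panel with $A_j+B_j>0$ for every donor is regular, because $\omega_{y,j}\propto1/(yA_j+B_j)$. In that case

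$$
\phi(y)=yA_0+B_0+\Big(\sum_{j=1}^N\frac1{yA_j+B_j}\Big)^{-1}. \tag{3}
$$

All our examples are diagonal.

Write $u_y=u(\omega_y)$ and $v_y=v(\omega_y)$. The function $\phi$ is positive, nondecreasing, and concave. The envelope theorem gives $\phi'(y)=u_y$, so $u_y$ is nonincreasing.

### 2.3. Risk and the efficiency benchmark

Let $e\in\mathbb R^H$ be the error in predicting the treated unit's untreated path. The *path loss* is $\|e\|^2/H$. The *average loss* is $(\mathbf 1'e/H)^2$, which is the squared error of the estimated average treatment effect. The two coincide when $H=1$.

For either loss, the risk at a given $T_0$ is the supremum of expected loss over $(\alpha,\delta)$. The limiting risk $\mathcal R$ of an estimator is the limit inferior of its risk as $T_0\to\infty$, with the panel and $H$ fixed. In all our upper bounds the limit exists. The benchmark $\mathcal R^*$ is the infimum of the risk over all $T_0$ and all measurable estimators, which may use $A$ and $B$.

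**Definition 2 (Worst-case ratio).** For a class $\mathcal E$ of estimators,

$$
\Gamma(\mathcal E)=\sup_{\text{regular panels}}\ \inf_{\hat Y\in\mathcal E}\ \frac{\mathcal R(\hat Y)}{\mathcal R^*}.
$$

Subscripts indicate the loss. The estimator is chosen after the panel, so a lower bound on $\Gamma$ allows oracle tuning.

### 2.4. A spectral lower bound

Let $M$ be the $H\times H$ matrix with entries $\min(s,t)$. Write $x_1>\dots>x_H$ for its eigenvalues and $\psi_1,\dots,\psi_H$ for its orthonormal eigenvectors. The numbers $w_m=(\mathbf 1'\psi_m)^2/H$ sum to one.

**Proposition 1 (Lower bound for all estimators).** *In every regular panel,*

$$
\mathcal R^*_{\rm path}\ge\frac1H\sum_{m=1}^H\phi(x_m),\qquad
\mathcal R^*_{\rm avg}\ge\frac1H\sum_{m=1}^Hw_m\,\phi(x_m).
$$

The proof is in Appendix A.1. Each frequency of the post-treatment path has its own price of drift, $x_m\asymp H^2/m^2$. The average loads mainly on the first frequency, while the path loads equally on all of them.

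## 3. The Two Roles of $\rho$

### 3.1. HSC configurations

We recall the estimator of Liu and Xu (2026). Let $q\in\{1,2\}$, let $D_q$ be the $q$th-difference matrix on $\mathbb R^{T_0}$, and let $P_0$ project onto its null space. For $\rho<1$, set $\lambda=\rho/(1-\rho)$ and

$$
S_\rho=(I+\lambda D_q'D_q)^{-1},\qquad
W_\rho=D_q'\{(1-\rho)I+\rho D_qD_q'\}^{-1}D_q .
$$

For $0<\rho<1$, the second matrix equals $(I-S_\rho)/\rho$. At $\rho=1$, set $S_1=P_0$ and $W_1=I-P_0$. The weights and the counterfactual are

$$
\hat\omega\in\arg\min_{\omega\in\Delta}\{r_{\rm pre}(\omega)'W_\rho\,r_{\rm pre}(\omega)+\zeta^2T_0\|\omega\|^2\},\qquad
\hat Y=X_{\rm post}\hat\omega+\widetilde G\,S_\rho\,r_{\rm pre}(\hat\omega).
$$

Here $\widetilde G=G^{\rm null}P_0+G(I-P_0)$, where $G^{\rm null}$ continues polynomials of degree below $q$ and $G$ is a forecaster.

**Definition 3 (HSC with $p$ lags).** The class $\mathcal H_p$ consists of these estimators for all fixed $q\in\{1,2\}$, $\rho\in[0,1]$, and $\zeta\ge0$, and all fixed forecasters of the form

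$$
(GE)_h=\sum_{s=0}^{p-1}c_{hs}E_{T_0-s},\qquad \sum_{s}c_{hs}=1\quad(h=1,\dots,H).
$$

The two forecasters that perform best in Liu and Xu's simulations have this form. Constant extrapolation has $p=1$, and ARIMA$(1,1,0)$ without drift has $p=2$. Our lower bounds also hold if $\zeta$ and the $c_{hs}$ are estimated and converge in probability to constants (Remark A1).

### 3.2. Donor weights and the anchor

**Proposition 2 (Coupling).** *Fix a regular panel and a member of $\mathcal H_p$. In parts (i)–(iii), let $\rho<1$.*

*(i) The weights converge in probability to*

$$
\omega^\circ=\arg\min_{\omega\in\Delta}\{y\,u(\omega)+v(\omega)+\chi\|\omega\|^2\}.
$$

*Here $y>0$ depends only on $(\rho,q)$, and $\chi\ge0$ vanishes when $\zeta=0$. For $q=1$, $y$ is the solution in $[1/2,\infty)$ of $2y(2y-1)=\lambda$.*

*(ii) With the same $y$ and the convention $1/0=\infty$,*

$$
\mathcal R_{\rm avg}\ge\left\{\frac1{(H/3+y)\,u(\omega^\circ)}+\frac p{v(\omega^\circ)}\right\}^{-1}. \tag{4}
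$$

*(iii) For $q=1$, $\zeta=0$, and constant extrapolation, put $\sigma_y^2=\{(2y-1)^2u_y+v_y\}/(4y-1)$. Then*

$$
\mathcal R_{\rm avg}=\frac{(H+1)(2H+1)}{6H}u_y+\frac{v_y}H+\sigma_y^2,\qquad
\mathcal R_{\rm path}=\frac{H+1}2u_y+v_y+\sigma_y^2 .
$$

*(iv) If $\rho=1$ and the panel is diagonal with $A_0>0$, then $\mathcal R_{\rm avg}=\infty$.*

The proof is in Appendix A.2. We write HSC$(y)$ for the estimator in part (iii), and $\hat\omega_y$ for its weights.

Part (i) says that $\rho$ selects a price of drift. Part (ii) says that this price reappears as a memory length. A $p$-lag forecaster can rely on the distant past and incur drift variance $yu$. Or it can rely on the last $p$ residuals and incur noise variance $v/p$. Mixing the two cannot beat (4).

### 3.3. An illustrative example

Take two donors, $B=I$, and $A=\operatorname{diag}(H^{-2},0,t)$ with $t=H^{-4/3}$. All three units are equally noisy. The treated unit drifts very slowly, and the second donor drifts somewhat faster.

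Consider difference-in-differences against the first donor, using the last $H$ pre-treatment periods. By equation (A2) in the appendix, its average risk is at most $5/H$.

Now consider HSC with $\rho<1$. Since $v(\omega)=1+\|\omega\|^2$, the ridge only lowers the price of drift from $y$ to some $y'\le y$. The second donor receives weight $1/(2+y't)$, so

$$
u(\omega^\circ)=H^{-2}+t/(2+y't)^2.
$$

If $y't\le1$, the drifting donor keeps too much weight, and $Hu/3\ge H^{-1/3}/27$. If $y't>1$, the memory is too long, and

$$
yu\ge y'H^{-2}+\frac1{9y't}\ge\frac23H^{-1/3}.
$$

By (4) and part (iv), every member of $\mathcal H_p$ has average risk at least $1/(27H^{1/3}+p)$. For fixed $p$, two donors already force a loss of order at least $H^{2/3}$.

## 4. Worst-Case Efficiency

The proofs for this section are in Appendix A.3.

### 4.1. The next period

**Proposition 3 (One-step ratio).** *Let $H=1$. HSC with $q=1$, $\rho=2/3$, $\zeta=0$, and constant extrapolation satisfies $\mathcal R\le\frac43\mathcal R^*$ in every regular panel. Moreover, $\Gamma(\mathcal H_p)=4/3$ for every $p\ge1$.*

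Thus no estimator can remove more than a quarter of this configuration's limiting risk, whatever the number of donors. The constant is approached with two donors, of which one only drifts and the other is only noisy.

### 4.2. The average effect

**Proposition 4 (The cost of a shared parameter).** *For every fixed $p$, as $H\to\infty$,*

$$
\Gamma_{\rm avg}(\mathcal H_p)=(1+o(1))\,\frac H{\ln H}.
$$

*More generally, uniformly in $p\ge1$,*

$$
\Gamma_{\rm avg}(\mathcal H_p)\ge(1-o(1))\,\frac H{(\sqrt p+\sqrt{\ln H})^2}.
$$

The upper bound uses only the estimators HSC$(y)$. The ridge, second-order smoothing, and any fixed number of lags therefore leave even the leading constant unchanged. A bounded ratio requires at least order $H$ lags.

The logarithm has a simple source. The stale-anchor cost $yu_y$ is the derivative of $\phi$ with respect to $\ln y$. Between $y=H$ and $y=H^2$, it must somewhere be at most $\phi(H^2)/\ln H$. The worst panel has a logarithmic frontier, which makes this cost nearly the same throughout the range.

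The loss can be repaired without changing how HSC fits weights. Let $\bar r(\omega)$ be the mean of the last $H$ pre-treatment residuals.

**Definition 4 (Decoupled HSC).** For $y\ge1/2$, let $\hat Y^{(y)}=X_{\rm post}\hat\omega_y+\bar r(\hat\omega_y)\mathbf 1$.

**Proposition 5 (Decoupling).** *Let $y=(2H^2+1)/6$. For every $H\ge1$ and every regular panel,*

$$
\mathcal R_{\rm avg}(\hat Y^{(y)})=\frac2H\phi(y)\le\frac{\pi^2}4\,\mathcal R^*_{\rm avg}.
$$

This estimator requires neither knowledge of $(A,B)$ nor cross-validation.

### 4.3. The counterfactual path

For the path, a better anchor is not enough.

**Definition 5 ($k$-vector estimators).** An estimator is in $\mathcal S_k$ if it computes $\hat\omega^1,\dots,\hat\omega^k\in\mathbb R^N$ from the pre-treatment data, and then returns any measurable function of those data and of $X_{\rm post}\hat\omega^1,\dots,X_{\rm post}\hat\omega^k$.

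The class $\mathcal S_1$ contains HSC with any forecaster and any tuning rule based on pre-treatment data. It also contains ordinary and ridge-augmented synthetic control (Ben-Michael, Feller and Rothstein, 2021).

We obtain a member of $\mathcal S_k$ by using $k$ values of $\rho$ at once. Put $d=H^{1/k}$. Let $\mathcal B_j$ consist of the integers in $(d^{j-1},d^j]$, with $1$ added to $\mathcal B_1$. Define the banded estimator

$$
\hat Y^{\rm band}=\sum_{j=1}^k\ \sum_{m\in\mathcal B_j}\psi_m\psi_m'\,\hat Y^{(y_j)},\qquad y_j=H^2/d^{\,2j-1}. \tag{5}
$$

**Proposition 6 (The number of weight vectors).** *There are absolute constants $c,C>0$ with the following properties.*

*(i) For all $H\ge1$ and all integers $n>k\ge1$,*

$$
\Gamma_{\rm path}(\mathcal S_k)\ge c\,\frac{n-k}n\,H^{1/(2(n-1))}.
$$

*The underlying risk bound holds at every $T_0$, in a diagonal panel with $n$ donors.*

*(ii) For $1\le k\le\log_2H$, every regular panel satisfies $\mathcal R_{\rm path}(\hat Y^{\rm band})\le C\,H^{1/(2k)}\,\mathcal R^*_{\rm path}$.*

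*(iii) In every regular panel, HSC$(H)$ satisfies $\mathcal R_{\rm path}\le C\sqrt H\,\mathcal R^*_{\rm path}$.*

Taking $n=k+1$ gives $\Gamma_{\rm path}(\mathcal S_k)\asymp H^{1/(2k)}$ for fixed $k$. In particular, HSC has the best worst-case order among one-vector estimators. Taking $n=2k$ gives the lower bound $(c/2)H^{1/(4k)}$. Together with part (ii), this shows that order $\log H$ vectors are necessary and sufficient for a bounded ratio.

### 4.4. Implications for tuning

The three targets call for different responses. For the next period, tuning can help in a particular panel, but it cannot improve the guarantee of $\rho=2/3$. For the average effect, no selection criterion that settles on a member of $\mathcal H_p$ avoids the loss, so the weights and the anchor should be set separately. For the path, a better worst-case order requires additional weight vectors, and the HSC weights at several values of $\rho$ suffice.

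## 5. Conclusion

In regular Gaussian random-walk panels, the link between HSC's metric and its smoother is nearly optimal one step ahead. The same link can cost a factor $H/\ln H$ for the average effect, and a separate anchor reduces that factor to a constant.

These are worst-case results, and they do not measure the loss in a typical application with small $H$. Our upper bounds take $T_0\to\infty$ first. We give no finite-sample guarantee for the modified estimators, whose weights use a metric with memory up to order $H^2$. The lower bounds in Propositions 3 and 4 do not cover a $\rho$ that keeps changing with $T_0$ or remains random in the limit. Extensions to these cases and to trends of higher order remain open.

# Supplementary Materials

## A. Proofs

### A.1. Proofs for Section 2

**Lemma A1 (Spectrum of $M$).** *For $1\le m\le H$,*

$$
\frac{H^2}{\pi^2m^2}\le x_m\le\frac{9H^2}{4m^2},\qquad w_m\le\frac{2x_m}{H^2}.
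$$

*Also $x_1\ge(2H+1)^2/\pi^2$ and $w_1\ge8/\pi^2$.*

**Proof.** The matrix $M^{-1}$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Substitution gives

$$
\psi_m(t)=\frac{2\sin(2t\beta_m)}{\sqrt{2H+1}},\qquad x_m=\frac1{4\sin^2\beta_m},\qquad \beta_m=\frac{(2m-1)\pi}{2(2H+1)}.
$$

The bounds on $x_m$ follow from $2\beta/\pi\le\sin\beta\le\beta$ on $[0,\pi/2]$. The first column of $M$ is $\mathbf 1$, so $\mathbf 1'\psi_m=x_m\psi_m(1)$. Hence

$$
w_m=\frac{4x_m-1}{H(2H+1)}.
$$

This gives the upper bound on $w_m$. The bound on $w_1$ follows from the bound on $x_1$ and $4(2H+1)\ge\pi^2$. ∎

For a subspace $V\subseteq\mathbb R^N$, let $\phi_V$ be the minimum in (2) over $\omega\in V$. It is infinite if no such $\omega$ sums to one.

**Lemma A2 (Subspace bound).** *In a regular panel, at every $T_0$, an estimator in $\mathcal S_k$ has path risk at least*

$$
\inf_{\dim V\le k}\frac1H\sum_m\phi_V(x_m).
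$$

*The same bound holds for the average risk, with $w_m\phi_V(x_m)$ in place of $\phi_V(x_m)$.*

**Proof.** We bound the risk by a Bayes risk. Set $\alpha$ and the pre-treatment $\delta_t$ to zero, and draw the later $\delta_t$ independently from $\mathcal N(0,\tau^2)$. Reveal $R_{T_0}$ to the estimator. The vectors

$$
Z_m=\sum_{h=1}^H\psi_m(h)\{Y_{T_0+h}(0)-R_{T_0}\}
$$

are independent, with laws $\mathcal N(0,\,x_mA+B+\tau^2\mathbf 1\mathbf 1')$. They are also independent of $R_{T_0}$ and the pre-treatment data.

Condition on $R_{T_0}$ and those data. This fixes the span $V$ of the weight vectors. The estimator learns only the projection onto $V$ of the donor part of each $Z_m$. Given these projections, the treated coordinates of the $Z_m$ are independent. By Gaussian regression, their variances are

$$
\phi^\tau_V(x_m)=\min_{\omega\in V}\{x_mu(\omega)+v(\omega)+\tau^2(1-\mathbf 1'\omega)^2\}.
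$$

The conditional Bayes risks are therefore $H^{-1}\sum_m\phi^\tau_V(x_m)$ and $H^{-1}\sum_mw_m\phi^\tau_V(x_m)$.

The values $\phi^\tau_V$ increase with $\tau$ and are at most $\phi_V$. If they stay bounded, so do the minimizers, because $A+B+\mathbf 1\mathbf 1'$ is positive definite. Every limit point of the minimizers then sums to one. Thus $\phi^\tau_V\uparrow\phi_V$, and monotone convergence finishes the proof. ∎

**Proof of Proposition 1.** Every estimator lies in $\mathcal S_N$, and $\phi_V\ge\phi$. Apply Lemma A2. ∎

### A.2. Proofs for Section 3

#### A.2.1. The risk of a linear anchor

Fix weights that sum to one, and write $a,u,v,r_t$ for the associated quantities. Consider the anchor $\sum_{s\ge0}g_sr_{T_0-s}$, where $\sum_sg_s=1$, and put $F_s=\sum_{j\ge s}g_j$. Then

$$
\sum_sg_sr_{T_0-s}-a'(\alpha+R_{T_0})=\sum_{s\ge0}g_s\,a'\varepsilon_{T_0-s}-\sum_{s\ge1}F_s\,a'\eta_{T_0-s+1}.
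$$

This *anchor error* is independent of the post-treatment shocks. The average risk is therefore

$$
u\Big(\bar h+\sum_{s\ge1}F_s^2\Big)+v\Big(\frac1H+\sum_{s\ge0}g_s^2\Big), \tag{A1}
$$

where $\bar h=\mathbf 1'M\mathbf 1/H^2=(H+1)(2H+1)/(6H)$ lies in $[H/3,H]$.

If the anchor is the mean of the last $n$ residuals, its error has variance

$$
\frac{(n-1)(2n-1)}{6n}u+\frac vn\le\frac{nu}3+\frac vn.
$$

For $n=H$, expression (A1) becomes

$$
\frac{2H^2+1}{3H}\,u+\frac2H\,v. \tag{A2}
$$

Consistently estimated weights do not change such limits. Each error we consider has the form $a(\hat\omega)'\xi$, where $\xi$ is a centered Gaussian vector that does not depend on $(\alpha,\delta)$. Suppose its covariance is bounded in $T_0$, and $\hat\omega\in\Delta$ converges in probability to $\omega$. Then Cauchy–Schwarz and bounded convergence give

$$
E\big[\{(a(\hat\omega)-a(\omega))'\xi\}^2\big]\to0. \tag{A3}
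$$

#### A.2.2. Proof of Proposition 2

In Steps 1–5, $\rho<1$. Write $\mu=2-2\cos\vartheta$.

**Step 1: Limit of the weights.** For fixed $\omega\in\Delta$, the vector $D_qr_{\rm pre}(\omega)$ is a centered stationary Gaussian sequence. Its covariance matrix is banded Toeplitz with symbol $u\mu^{q-1}+v\mu^q$. The matrix $(1-\rho)I+\rho D_qD_q'$ is banded Toeplitz with symbol $1-\rho+\rho\mu^q$.

Each of these differs from the circulant with the same symbol by a matrix of bounded rank. All four matrices have bounded norm, and the second matrix and its circulant are at least $(1-\rho)I$. Replacing both by circulants thus changes the mean of $r_{\rm pre}'W_\rho r_{\rm pre}$ by $O(1)$. The variance of this quadratic form is $O(T_0)$. Hence

$$
\frac1{T_0}r_{\rm pre}'W_\rho r_{\rm pre}\to I_1u+I_0v\ \text{ in probability},\qquad
I_j=\frac1\pi\int_0^\pi\frac{\mu^{q-j}}{1-\rho+\rho\mu^q}\,d\vartheta .
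$$

The criterion is quadratic in $\omega$, so the convergence is uniform on $\Delta$. The limit is strictly convex by regularity. Therefore $\hat\omega\to\omega^\circ$, with $y=I_1/I_0$ and $\chi=\zeta^2/I_0$.

**Step 2: The price of drift.** For $\lambda>0$, factor

$$
1+\lambda\mu^q=\gamma\,|Q(e^{i\vartheta})|^2,\qquad Q(z)=\prod_{j=1}^q(1-\theta_jz),\qquad |\theta_j|<1.
$$

For $q=1$, $\theta_1\in(0,1)$. For $q=2$, $\theta_1$ and $\theta_2$ are nonreal conjugates. Put $\Theta=\prod_j\theta_j$. For $\lambda=0$, take $Q=1$ and $\Theta=0$. Let $\gamma_j$ be the autocovariances of the autoregression with polynomial $Q$.

If $q=1$, then $\lambda=\Theta/(1-\Theta)^2$ and

$$
y=\frac{\gamma_0}{2(\gamma_0-\gamma_1)}=\frac1{2(1-\Theta)}.
$$

Thus $2y(2y-1)=\lambda$, which completes part (i).

If $q=2$, put $\Theta_1=\theta_1+\theta_2$. Comparing the coefficients of $\cos\vartheta$ and $\cos2\vartheta$ in the factorization gives $\Theta_1=4\Theta/(1+\Theta)$. The Yule–Walker equations are $\gamma_1=\Theta_1\gamma_0/(1+\Theta)$ and $\gamma_2=\Theta_1\gamma_1-\Theta\gamma_0$. They yield

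$$
y=\frac{\gamma_0-\gamma_1}{3\gamma_0-4\gamma_1+\gamma_2}
=\frac{(1-\Theta)^2/(1+\Theta)^2}{(1-\Theta)^3(3+\Theta)/(1+\Theta)^3}
=\frac{1+\Theta}{(1-\Theta)(3+\Theta)}.
$$

For both values of $q$, it follows that

$$
y\le\frac1{1-\Theta^2}. \tag{A4}
$$

**Step 3: The anchor of HSC.** For $q=1$ we have $\widetilde G=G$. For $q=2$, $(\widetilde G-G)S_\rho r_{\rm pre}$ is a fixed vector times the least-squares slope of $r_{\rm pre}$. The slopes of the coordinates of $R_t+\varepsilon_t$ have variance $O(1/T_0)$, so this term vanishes in mean square.

Index time backward from $T_0$, which leaves $D_q'D_q$ unchanged. Put $c_s=H^{-1}\sum_hc_{hs}$ for $s<p$, and $c_s=0$ otherwise. Averaged over the $H$ horizons, the forecast of the residual is a linear anchor with kernel $g=S_\rho c$. We have $\|g\|\le\|c\|$ and

$$
c-g=\lambda D_q'D_qg=D_1'z\quad\text{for some }z\text{ with }\|z\|\le8\lambda\|c\|.
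$$

The entries of $D_1'z$ sum to zero, and its other tail sums are the entries of $z$. Hence $F_0=1$, and $\sum_sF_s^2$ is bounded in $T_0$. By (A3), the average risk equals (A1) at $\omega^\circ$, up to $o(1)$.

Choose a subsequence along which the risk tends to $\mathcal R_{\rm avg}$ and $g$ converges coordinatewise. The limits $g$ and $F$ are square summable, with $F_0=1$ and $g_s=F_s-F_{s+1}$. Fatou's lemma gives

$$
\mathcal R_{\rm avg}\ge u(\omega^\circ)\Big(\bar h+\sum_{s\ge1}F_s^2\Big)+v(\omega^\circ)\Big(\frac1H+\sum_{s\ge0}g_s^2\Big). \tag{A5}
$$

**Step 4: The memory inequality.** We show that these limits satisfy

$$
\sum_{s\ge p}F_s^2\ge y\,F_p^2. \tag{A6}
$$

If $\lambda=0$, then $F_p=0$. Suppose $\lambda>0$. Since $(I+\lambda D_q'D_q)g=c$, the sequence $(g_s)_{s\ge p}$ solves a homogeneous recurrence with characteristic roots $\theta_j$ and $1/\theta_j$. Square summability excludes the roots $1/\theta_j$. Thus $g_s$, and hence $F_s$, is a linear combination of the $\theta_j^s$ for $s\ge p$. Equivalently,

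$$
f(z):=\sum_{s\ge0}F_{p+s}z^s=\frac{\tilde Q(z)}{Q(z)},\qquad \deg\tilde Q<q.
$$

We use the standard reproducing-kernel argument for such functions. Let $b(z)=z^qQ(1/z)/Q(z)$. It is analytic in the unit disc, has modulus one on the circle, and satisfies $b(0)=\pm\Theta$. On the circle, $f\bar b=z^{-q}\tilde Q(z)/Q(1/z)$ contains only negative powers of $z$. So $f$ is orthogonal to $b$ in $L^2$ of the circle, and

$$
F_p^2=|\langle f,\,1-b(0)b\rangle|^2\le(1-\Theta^2)\sum_{s\ge p}F_s^2.
$$

Combining this with (A4) proves (A6).

Next, $\sum_{s<p}g_s=1-F_p$ implies $\sum_sg_s^2\ge(1-F_p)^2/p$. With $u$ and $v$ evaluated at $\omega^\circ$, (A5) now gives

$$
\mathcal R_{\rm avg}\ge\frac{Hu}3+yuF_p^2+\frac vp(1-F_p)^2 .
$$

If $|F_p|>1$, this is at least $(H/3+y)u$, which implies (4). Otherwise it is at least $(H/3+y)uF_p^2+(v/p)(1-F_p)^2$. Minimizing over $F_p$ again gives (4). This proves part (ii).

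**Step 5: Constant extrapolation.** Let $q=1$, $\zeta=0$, and $c=(1,0,\dots,0)'$. Regularity gives $\omega^\circ=\omega_y$. Solving $(I+\lambda D_1'D_1)g=c$ at finite $T_0$ gives

$$
F_s=\frac{\Theta^s-\Theta^{2T_0-s}}{1-\Theta^{2T_0}}\in[0,\Theta^s].
$$

The variance of the anchor error therefore converges to

$$
\frac{\Theta^2}{1-\Theta^2}u_y+\frac{1-\Theta}{1+\Theta}v_y=\sigma_y^2,
$$

where we used $\Theta=1-1/(2y)$. Equation (A1) gives the average risk. The error at horizon $h$ has limiting variance $hu_y+v_y+\sigma_y^2$, which gives the path risk. This proves part (iii).

**Step 6: The endpoint $\rho=1$.** Here the forecast extrapolates the least-squares constant or line. The average error is $\xi_0-\sum_j\hat\omega_j\xi_j$, where $\xi_i$ is the average error of this extrapolation applied to $R_{it}+\varepsilon_{it}$. In a diagonal panel the $\xi_i$ are independent centered Gaussians.

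The extrapolation coefficients are uniformly $O(1/T_0)$. Hence a number of recent innovations proportional to $T_0$ enter $\xi_0$ with coefficient at least $1/2$, and $\operatorname{Var}\xi_0\to\infty$. On the event that $\xi_0\ge0$ and every donor has $\xi_j\le0$, the error is at least $\xi_0$. The risk is thus at least $2^{-N-1}\operatorname{Var}\xi_0$. This proves part (iv). ∎

**Remark A1.** Suppose that $\zeta$ and the $c_{hs}$ are estimated, with $\sum_sc_{hs}=1$, and converge in probability to constants when $\alpha=\delta=0$. Step 1 is unchanged. The error in Step 3 then equals a centered Gaussian with variance (A1), plus $o_p(1)$. Fatou's lemma again gives (A5). Step 6 holds for any weights in $\Delta$. So all lower bounds for $\mathcal H_p$ persist.

### A.3. Proofs for Section 4

#### A.3.1. Proof of Proposition 3

**Step 1: Upper bound.** The value $\rho=2/3$ gives $\lambda=2$ and $y=1$. By Proposition 2(iii), the risk is $\frac43(u_1+v_1)=\frac43\phi(1)$. By Proposition 1, $\mathcal R^*\ge\phi(1)$.

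**Step 2: The panel and its benchmark.** Take $A=\operatorname{diag}(\epsilon,2,0)$ and $B=\operatorname{diag}(0,0,1)$, with $\epsilon>0$. Give each donor its own anchor, and predict by

$$
\frac13\big\{Y_{1,T_0+1}+Y_{0,T_0}-Y_{1,T_0}\big\}+\frac23\Big\{Y_{2,T_0+1}+\frac1{T_0}\sum_{t\le T_0}(Y_{0t}-Y_{2t})\Big\}.
$$

The risk is at most $\frac29+\frac49(1+1/T_0)+\epsilon T_0$. Hence $\limsup_{\epsilon\to0}\mathcal R^*\le2/3$.

**Step 3: The risk of HSC.** By Proposition 2(iv), we may assume $\rho<1$. In (A5), put $U=\sum_{s\ge0}F_s^2$ and $J=1+\sum_sg_s^2$. Then

$$
\mathcal R\ge\min_{\omega_1}\{2U\omega_1^2+J(1-\omega_1)^2\}=\Big(\frac1{2U}+\frac1J\Big)^{-1}.
$$

Telescoping gives $\sum_sg_s(F_s+F_{s+1})=1$, and $\sum_s(F_s+F_{s+1})^2=4U-1-J$. By Cauchy–Schwarz, $(J-1)(4U-1-J)\ge1$. Equivalently, $4U\ge J^2/(J-1)$. Therefore

$$
\frac1{2U}+\frac1J\le\frac3J-\frac2{J^2}\le\frac98.
$$

Every configuration has risk at least $8/9$, and $(8/9)/(2/3)=4/3$. ∎

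#### A.3.2. Proof of Proposition 4

Put $L=\ln H$, and let $H$ be large.

**Step 1: Upper bound.** Fix a regular panel and let $y_*=H^2/L$. For $y\in[H,y_*]$, Proposition 2(iii) bounds the average risk of HSC$(y)$ by

$$
(H+y)u_y+2\phi(y_*)/H.
$$

Since $\int_H^{y_*}u_y\,dy\le\phi(y_*)$, some $y$ in this interval satisfies

$$
(H+y)u_y\le\frac{\phi(y_*)}{\ln\{(H+y_*)/(2H)\}}.
$$

For that $y$, the risk is at most $(1+o(1))\phi(y_*)/L$.

By Lemma A1, $x_m\ge y_*$ whenever $m\le\sqrt L/\pi$. The remaining $w_m$ sum to $O(L^{-1/2})$, since $w_m\le9/(2m^2)$. Proposition 1 gives $\mathcal R^*_{\rm avg}\ge(1-o(1))\phi(y_*)/H$. Both error terms depend only on $H$, so $\Gamma_{\rm avg}(\mathcal H_p)\le(1+o(1))H/L$.

**Step 2: A panel with a logarithmic frontier.** Put $\kappa=\sqrt{pL}$ and

$$
f(y)=\kappa+\ln(1+3y/H),\qquad\text{so that}\qquad (H/3+y)f'(y)=1.
$$

We use the following fact (Schilling, Song and Vondraček, 2012, Theorems 6.2 and 7.3). Suppose $f$ is positive on $(0,\infty)$, has a finite limit at zero, and extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}f\ge0$ on the upper half-plane. Then

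$$
\frac1{f(y)}=\frac{c_0}y+c_1+\int_{(0,\infty)}\frac{\sigma(ds)}{y+s}
$$

for some $c_0,c_1\ge0$ and some positive measure $\sigma$.

Our $f$ satisfies these conditions. Since $f(0+)=\kappa$ and $f(\infty)=\infty$, we have $c_0=c_1=0$ and $\int s^{-1}\sigma(ds)=1/\kappa$. Substituting $t=1/s$ gives a probability measure $\nu$ on $(0,\infty)$ with

$$
\frac\kappa{f(y)}=\int\frac{\nu(dt)}{1+ty}.
$$

For each $N$, choose $t_1,\dots,t_N>0$ so that their empirical distribution converges weakly to $\nu$. Define a diagonal panel by

$$
A_0=H^{-2},\quad B_0=0,\qquad A_j=N\kappa t_j,\quad B_j=N\kappa\quad(1\le j\le N).
$$

By (3), $\phi(y)=y/H^2+f_N(y)$, where $\kappa/f_N(y)=N^{-1}\sum_j(1+t_jy)^{-1}$.

For $y>0$, the functions $(1+ty)^{-1}$ and $t(1+ty)^{-2}$ are bounded and continuous in $t$. Hence $f_N\to f$ and $f_N'\to f'$ pointwise. The second convergence is uniform on $[1,H^2]$, because $f_N'$ is monotone and $f'$ is continuous. Fix $N$ so large that $f_N(H^2)\le f(H^2)+1$ and

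$$
1-1/H\le(H/3+y)f_N'(y)\le2\qquad\text{for }1\le y\le H^2. \tag{A7}
$$

**Step 3: Every configuration has large risk.** We claim that

$$
(H/3+y)\,u_y\ge1-4/H\qquad\text{for all }y>0. \tag{A8}
$$

On $[1,H^2]$ this follows from (A7). For $y<1$, the inequality $u_y\ge u_1$ gives the lower bound $(H-1)/(H+3)$. For $y>H^2$, use $u_y\ge H^{-2}$.

Take a member of $\mathcal H_p$. By Proposition 2(iv), we may assume $\rho<1$. In this panel $v(\omega)=N\kappa\|\omega\|^2$, which is at least $\kappa$ on $\Delta$. The ridge term is a multiple of $v$, so

$$
\omega^\circ=\omega_{y'},\qquad y'=\frac y{1+\chi/(N\kappa)}\le y.
$$

Applying (A8) at $y'$ and then (4) gives

$$
\mathcal R_{\rm avg}\ge\Big(1-\frac4H\Big)\frac\kappa{\kappa+p}.
$$

**Step 4: The benchmark is small.** The weights $\omega_{H^2}$ have $u\le3/H^2$ by (A7), and $v\le\phi(H^2)\le\kappa+L+4$. Anchor them on the mean of the last $n=\lceil H\sqrt L\rceil$ residuals. By (A1),

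$$
\mathcal R^*_{\rm avg}\le u\,(H+n)+v\Big(\frac1H+\frac1n\Big)\le\big(1+O(L^{-1/2})\big)\frac{\kappa+L}H,
$$

uniformly in $\kappa$. The ratio is therefore at least

$$
(1-o(1))\,\frac{H\kappa}{(\kappa+p)(\kappa+L)}=(1-o(1))\,\frac H{(\sqrt p+\sqrt L)^2}.
$$

For fixed $p$, this matches Step 1. ∎

#### A.3.3. Proof of Proposition 5

Proposition 2(i) and equations (A2) and (A3) show that the limiting risk is $(2/H)(yu_y+v_y)=2\phi(y)/H$. Lemma A1 gives $y\le x_1$ and $w_1\ge8/\pi^2$. Keeping only the first term in Proposition 1, we obtain $\mathcal R^*_{\rm avg}\ge8\phi(y)/(\pi^2H)$. ∎

#### A.3.4. Proof of Proposition 6

We use two elementary facts about positive integers $m$. For every real $z>0$, $\sum_{m\ge z}m^{-2}\le2/z$. For every real $z\ge1$, the interval $(z/2,z]$ contains at least $z/3$ integers.

**Step 1: Frequency-specific weights.** Assign fixed weights $\omega^{(m)}\in\Delta$ to each frequency. Predict by

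$$
\sum_m\psi_m\psi_m'\{X_{\rm post}\omega^{(m)}+\bar r(\omega^{(m)})\mathbf 1\}.
$$

With $u$ and $v$ evaluated at $\omega^{(m)}$, the error coordinate $\psi_m'e$ has second moment at most

$$
x_mu+v+Hw_m\Big(\frac{Hu}3+\frac vH\Big)\le2(x_mu+v).
$$

The inequality uses $w_m\le\min(1,2x_m/H^2)$. Hence

$$
\mathcal R_{\rm path}\le\frac2H\sum_m\{x_mu(\omega^{(m)})+v(\omega^{(m)})\}. \tag{A9}
$$

By (A3), this also holds for consistently estimated weights. Choosing $\omega^{(m)}=\omega_{x_m}$ gives

$$
\mathcal R^*_{\rm path}\le\frac2H\sum_m\phi(x_m). \tag{A10}
$$

**Step 2: The panel for part (i).** Put $d=H^{1/(n-1)}$. If $d<2$, the claim holds for any $c\le1/\sqrt2$, since every risk is at least $\mathcal R^*$. Suppose $d\ge2$. Take $n$ donors, put $m_j=d^{\,j-1}$, and set

$$
A_0=B_0=0,\qquad A_j=m_j/H^2,\qquad B_j=1/m_j.
$$

Write $s_j(x)=xA_j+B_j$. Every $m\le H$ is within a factor $\sqrt d$ of some $m_j$, and

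$$
\phi(x_m)\le s_j(x_m)\le\frac{9m_j}{4m^2}+\frac1{m_j}.
$$

Summing the right side over the integers in $[m_j/\sqrt d,\ m_j\sqrt d]$ gives at most $6\sqrt d$. By (A10),

$$
\mathcal R^*_{\rm path}\le12\,n\sqrt d/H. \tag{A11}
$$

**Step 3: Every subspace fails at $n-k$ scales.** Let $V\subset\mathbb R^n$ have dimension between $1$ and $k$; the zero subspace has $\phi_V=\infty$. We apply the maximal-volume argument (Goreinov and Tyrtyshnikov, 2001). In a basis matrix of $V$, choose a set $\mathcal J$ of $\dim V$ rows with the largest absolute determinant. By Cramer's rule, every other row is a combination of these rows with coefficients in $[-1,1]$.

Fix $j\notin\mathcal J$. Every $\omega\in V$ then satisfies $|\omega_j|\le\sum_{i\ne j}|\omega_i|$. If $\omega$ sums to one, this forces $\sum_{i\ne j}|\omega_i|\ge1/2$. Cauchy–Schwarz gives

$$
\phi_V(x)\ge\frac14\Big(\sum_{i\ne j}\frac1{s_i(x)}\Big)^{-1}.
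$$

For $m\in(m_j/2,m_j]$, Lemma A1 gives

$$
s_i(x_m)\ge\frac{m_i}{\pi^2m_j^2}+\frac1{m_i}\ge\frac{d^{|i-j|}}{\pi^2m_j}.
$$

Hence $\sum_{i\ne j}1/s_i(x_m)\le4\pi^2m_j/d$, and $\phi_V(x_m)\ge d/(16\pi^2m_j)$.

The intervals $(m_j/2,m_j]$ are disjoint, and at least $n-k$ indices lie outside $\mathcal J$. Lemma A2 thus bounds the path risk below by

$$
\frac{(n-k)\,d}{48\pi^2H}
$$

at every $T_0$. Dividing by (A11) proves part (i) with $c=1/(576\pi^2)$.

**Step 4: Part (ii).** Now let $d=H^{1/k}\ge2$ and $m_j=d^{\,j-1/2}$, so that $y_j=H^2/m_j^2\ge1$. The band $\mathcal B_j$ has at most $m_j\sqrt d$ elements, and all are at least $m_j/\sqrt d$. By Lemma A1, $\sum_{m\in\mathcal B_j}x_m\le\frac92\sqrt d\,m_jy_j$. Thus (A9) gives

$$
\mathcal R_{\rm path}(\hat Y^{\rm band})\le\frac{9\sqrt d}H\sum_jm_j\phi(y_j).
$$

For $m\in(m_j/2,m_j]$ we have $x_m\ge y_j/\pi^2$, so $\phi(x_m)\ge\phi(y_j)/\pi^2$ by (2). These intervals are disjoint, and therefore

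$$
\sum_jm_j\phi(y_j)\le3\pi^2\sum_m\phi(x_m).
$$

Proposition 1 now proves part (ii) with $C=27\pi^2$.

**Step 5: Part (iii).** By Proposition 2(iii), the path risk of HSC$(H)$ is at most $2Hu_H+2v_H=2\phi(H)$. At least $\sqrt H/2$ indices satisfy $m\le\sqrt H$, and each has $\phi(x_m)\ge\phi(H)/\pi^2$. Proposition 1 gives $\mathcal R^*_{\rm path}\ge\phi(H)/(2\pi^2\sqrt H)$. The ratio is at most $4\pi^2\sqrt H$. ∎
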